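\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hpsi}{\hat\psi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\KL}{KL}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\begin{document}

\title{A Quasi-Polynomial Method for Separable Regression\\
with Log-Normal Data and Positive or Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the fitting of a sum of $M$ products of powers of $d$ positive variables to
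random observations. We assume that the logarithms of the variables are standard Gaussian
and that the coefficients are either positive or independent with bounded densities. The
exponents are arbitrary real numbers. We introduce a randomized method that, from
observations with relative error at most $\varepsilon$, computes a predictor with relative
error at most $5\varepsilon$ outside a set of probability $\varepsilon$. It uses
$\exp(\polylog(dMR/\varepsilon))$ observations and operations, where $R$ bounds the norms of
the exponent vectors and the logarithmic scale of the coefficients. No initial point and no
separation between the terms are needed, and the cost is exponential neither in the number
of terms nor in the number of variables per term. The predictor may have more than $M$
terms. With exact observations, the exponents themselves are recovered under two
nondegeneracy conditions and, for positive coefficients and sparse exponents, the number of
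observations can be made logarithmic in $d$. The main step is a quasi-polynomial method for
fitting a maximum of $M$ affine functions of a Gaussian vector.
\end{abstract}

\section{Introduction} \label{intro}

We consider the problem of fitting the separable model
\begin{equation} \label{model}
f(z) = \sum_{\nu=1}^M c_\nu \, \xi_1^{\alpha_{1,\nu}} \cdots \xi_d^{\alpha_{d,\nu}}
     = \sum_{\nu=1}^M c_\nu e^{\alpha_\nu^T z}, \qquad z_j = \log \xi_j,
\end{equation}
to random observations $(z,y)$ with $y \approx f(z)$. The coefficients $c_\nu \in \R$ and
the exponent vectors $\alpha_\nu \in \R^d$ are unknown. Three familiar models are particular
or limiting cases:
\begin{itemize}
\item \emph{Sparse polynomials}: the exponents are non-negative integers.
\item \emph{Posynomials}, the functions of geometric programming: $c_\nu > 0$ for all $\nu$.
\item \emph{Max-affine functions} $\max_\nu (\alpha_\nu^T z + b_\nu)$: these are the limits
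  of $\frac1t \log \sum_\nu e^{t(\alpha_\nu^T z + b_\nu)}$ when $t \to \infty$.
\end{itemize}

\paragraph{Motivation.}
Birgin and Mart\'{\i}nez \cite{bm} treat the fitting of~(\ref{model}), with at most $p$
variables per term, as a problem with partitioned cardinality constraints. Their Telescopic
Method guarantees B-stationary limit points. In their two hardest configurations, however,
only 2\% and 4\% of the random starts led to the true support, and they attribute the
failures to B-stationary points that are not global minimizers. This raises the question of
whether a model as good as the true one can be computed without an exponential search. The
natural approaches are exponential. There are $\binom{d}{p}$ supports for each term, and a
grid in the span of the exponent vectors has a size exponential in $M$. Moments of $y$ are
hard to estimate, because the relative variance of $e^{\alpha^T z}$ for standard Gaussian
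$z$ is $e^{\|\alpha\|^2}-1$, and $\|\alpha\|^2$ is typically of order $p$.

\paragraph{Contributions.}
Throughout the paper $z$ is standard Gaussian, and the coefficients are positive or
independent with bounded densities (Assumptions~\ref{acoef} and~\ref{adata}).
(i) From observations with relative error at most $\varepsilon$, we compute, in time
$\exp(\polylog(dMR/\varepsilon))$, a function that approximates $f$ with relative error
$5\varepsilon$ outside a set of probability $\varepsilon$ (Theorem~\ref{teomain}). The only
condition on the exponents is $\|\alpha_\nu\| \leq R$.
(ii) We obtain the same complexity for approximating an arbitrary max-affine function from
exact observations, and a version that tolerates bounded noise (Theorem~\ref{teomax} and
Corollary~\ref{cormax}).
(iii) With exact observations, we recover the exponents when their tensor powers are
independent and no term is negligible (Corollary~\ref{correc}). With exact observations,
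positive coefficients and $p$ variables per term, we obtain~(i) from a number of
observations logarithmic in $d$ (Corollary~\ref{corsparse}).
(iv) The proofs rest on a geometric fact: the Gaussian centroid of a polyhedron with $L$
facets and measure $\eta$ is within distance one of a combination of $\polylog(L/\eta)$
facet normals, in every dimension and however thin the polyhedron is
(Proposition~\ref{sparse}).

These are complexity results, and the degrees of the polylogarithms are too large for
practical use. Moreover, the experiments of \cite{bm} use uniform variables and additive
noise, which we do not cover.

\paragraph{Related work on sums of monomials.}
In practice, models of these kinds are fitted by local methods \cite{bm,hka,ecsel,mb}.
Andoni, Panigrahy, Valiant and Zhang \cite{apvz} learn sparse polynomials under product
distributions in time polynomial in $d$ and $M$ and exponential in the degree. They allow
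arbitrary coefficients, so their result and ours do not contain each other. Andoni, Dudeja,
Hsu and Vodrahalli \cite{adhv} avoid the exponential dependence on the degree for a single
monomial, by taking logarithms. Kanj, Kim and Lee \cite{kkl} relate sums of monomials to
max-affine models, as we also do.

\paragraph{Related work on max-affine regression.}
Ghosh, Pananjady, Guntuboyina and Ramchandran \cite{gpgr} analyze alternating minimization
for Gaussian data, under separation and balance conditions. Their initial point, like the
one of \cite{kkl}, comes from a search whose cost is exponential in $M$. The method of Chen,
Klivans and Meka \cite{ckm} for piecewise linear networks is polynomial in $d$ and
exponential in the size of the network. We borrow from it the idea of selecting the
observations with large residuals. Diakonikolas and Kane \cite{dk} obtained quasi-polynomial
bounds for mixtures of linear regressions and for positive sums of rectified linear
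functions. They use moment tensors that are sums of $M$ rank-one tensors, a structure that a
maximum does not have. To our knowledge, no bound quasi-polynomial in both $M$ and
$R/\varepsilon$ was known for max-affine functions or for posynomials.

\paragraph{Related techniques.}
Section~\ref{search} is a weak form of list-decodable mean estimation \cite{dks,kss}, and
uses random contractions in the spirit of Barak, Kelner and Steurer \cite{bks}.
Section~\ref{centroid} uses Maurey's sampling argument (see \cite{ver}) and conditioning on
a noisy observation, as in stochastic localization \cite{eldan}. The closest estimate to
Lemma~\ref{shrink} that we know is Nazarov's bound $O(\sqrt{\log L})$ for the Gaussian
surface area of a polyhedron (see \cite{kos}). That bound is absolute, whereas we need one
relative to a very small measure.

\medskip
The assumptions are stated in Section~\ref{probl}. Sections~\ref{centroid} and~\ref{search}
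develop the two tools of the method, which is defined in Section~\ref{algo} and analyzed in
Section~\ref{conv}. Section~\ref{sepreg} applies it to separable regression, and
Section~\ref{concl} lists the questions that remain open.

\paragraph{Notation.}
$\gamma$ is the standard Gaussian measure on $\R^d$, and the \emph{centroid} of a set $\C$
is the mean of $\gamma(\cdot \mid \C)$. $\|\cdot\|$ is the Euclidean norm of a vector or
tensor and $\KL$ is the relative entropy. The constants in $O(\cdot)$, $\poly(\cdot)$ and
$\polylog(\cdot)$ are universal. Arithmetic operations on real numbers, comparisons,
elementary functions, and uniform and Gaussian draws have unit cost.

\section{The problem and its assumptions} \label{probl}

In this section we state the assumptions, compare $\log|f|$ with a max-affine function, and
collect some known inequalities. The numbers $d$, $M$, $R \geq 2$, $K \geq 1$ and
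$\varepsilon, \delta \in (0,1/3]$ are known to the algorithms.

\begin{assump} \label{acoef}
There are fixed vectors $\alpha_\nu$ and numbers $b_\nu$ such that $\|\alpha_\nu\| \leq R$,
$|b_\nu| \leq R$ and $c_\nu = u_\nu e^{b_\nu}$, $\nu = 1, \ldots, M$, where either
(a) $u_\nu = 1$ for all $\nu$, or (b) the $u_\nu$ are independent random variables in
$[-1,1]$ with densities bounded by $K/2$.
\end{assump}

\begin{assump} \label{adata}
Given the coefficients, the observations are independent copies of a pair $(z,y)$ with
$z \sim \gamma$ and $|y - f(z)| \leq \varepsilon |f(z)|$.
\end{assump}

The coefficients generated in \cite{bm} satisfy~(b) with $b_\nu = \log 3$ and $K = 3/2$. We
define
\[
\ell_\nu(z) = \alpha_\nu^T z + b_\nu, \qquad \psi(z) = \max_\nu \ell_\nu(z), \qquad
W(z) = e^{\psi(z)}/|f(z)|.
\]

\begin{lem} \label{cancel}
Under Assumption~\ref{acoef}, for every fixed $z$ we have $W(z) \geq 1/M$ and
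$\Pp(W(z) > x) \leq K/x$ for all $x \geq 1$.
\end{lem}

\begin{proof}
The first inequality follows from $|u_\nu| \leq 1$. In case~(a), $W \leq 1$. In case~(b),
let $\ell_\nu(z) = \psi(z)$. Then $f(z)e^{-\psi(z)}$ is the sum of $u_\nu$ and an
independent variable, so its density is bounded by $K/2$.
\end{proof}

\paragraph{Known inequalities.}
We use the following facts.
\begin{itemize}
\item[(F1)] If $\gamma(\cdot \mid \C)$ has mean $\bar z$ and its covariance has eigenvalues
  $\sigma_i$, then $\|\bar z\|^2 + \sum_i (\sigma_i - 1 - \log \sigma_i) \leq
  2\log(1/\gamma(\C))$. This holds because Gaussian laws maximize the entropy for a given
  covariance. Moreover, by the Cauchy--Schwarz inequality,
  $\gamma(\C + \theta) \leq \sqrt{e\,\gamma(\C)}$ whenever $\|\theta\| \leq 1$.
\item[(F2)] Marginals of log-concave functions are log-concave. A real log-concave variable
  $X$ satisfies $\Pp(X \geq \E X) \geq 1/e$ and, if $X \geq 0$, also
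  $\mathrm{Var}\, X \leq (\E X)^2$ (see \cite{lv}).
\item[(F3)] A polynomial $X$ of degree at most $q$ in Gaussian variables satisfies
  $\|X\|_{L^t} \leq (t-1)^{q/2} \|X\|_{L^2}$ for all $t \geq 2$ (see \cite{janson}).
\item[(F4)] Let $\pi = \gamma(\cdot \mid \C)$ with $\C$ convex, and let
  $\KL(\mu \| \pi) < \infty$. There is a coupling $X \sim \mu$, $X' \sim \pi$ such that
  $\E\|X - X'\|^2 \leq 2\KL(\mu\|\pi)$ and such that the law $\mu_t$ of $(1-t)X + tX'$
  satisfies $\KL(\mu_t\|\pi) \leq \KL(\mu\|\pi)$ for all $t \in [0,1]$. These are Talagrand's
  transport inequality and McCann's displacement convexity \cite{ags,mccann,ov}.
\end{itemize}

\section{Centroids of polyhedra} \label{centroid}

In this section we show that the centroid of a polyhedron is almost a combination of a few
facet normals. From now on, $H$ is larger than a suitable universal constant. The first
lemma says that all the facets can be moved inwards at once without losing too much measure.

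\begin{lem} \label{shrink}
Let $s_1, \ldots, s_L$ be non-constant affine functions, with $L \leq e^{2H}$. Assume that
$\C = \{z \mid s_k(z) \geq 0 \mbox{ for all } k\}$ satisfies $\gamma(\C) \geq e^{-H}$. Let
$\bar z$ be its centroid, $\bar s_k = s_k(\bar z) > 0$ and $\tau = (20000H)^{-2}$. Then
\[
\gamma(\{z \mid s_k(z) \geq \tau \bar s_k \mbox{ for all } k\}) \geq e^{-O(H^2)}.
\]
\end{lem}

\begin{proof}
Let $\pi = \gamma(\cdot \mid \C)$ and $N = \lceil 50H \rceil$. Take independent standard
Gaussian vectors $w, g_1, \ldots, g_N$ and define $x_i = \sqrt{1-\tau}\, w + \sqrt\tau\, g_i$.
Let $\pi_w$ be the law of $x_1$ given $w$ and given $x_1 \in \C$; it is log-concave. Let
$\omega$ be the law of $w$ given $x_1 \in \C$. We claim that, for all $k$,
\begin{equation} \label{claim}
\omega(B_k) \leq 1/(4L), \quad \mbox{where} \quad
B_k = \{w \mid \E_{\pi_w} s_k < 12\tau \bar s_k\}.
\end{equation}

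\emph{Proof of~(\ref{claim}).} Suppose that $\eta = \omega(B_k) > 1/(4L)$. Define
\[
\varphi(x) = \Pp(w \in B_k \mid x_1 = x) = \Pp(\sqrt{1-\tau}\, x + \sqrt\tau\, g \in B_k),
\quad g \sim \gamma.
\]
Then $\E_\pi \varphi = \eta$ and $\E_\pi[\varphi s_k] \leq 12\tau \bar s_k \eta$. The function
$\tilde\varphi = \max\{\varphi, \tau\eta\}$ takes values in $[e^{-3H},1]$. Hence the
probability measure $\mu = \tilde\varphi\pi/\E_\pi\tilde\varphi$ satisfies
\begin{equation} \label{smallslack}
\E_\mu s_k \leq 13\tau \bar s_k \quad \mbox{and} \quad \KL(\mu\|\pi) \leq 3H.
\end{equation}
The gradient of $\log\varphi$ at $x$ is $\sqrt{(1-\tau)/\tau}$ times the centroid of a set
of measure $\varphi(x)$. So, by~(F1), $\log\tilde\varphi$ is Lipschitz continuous with
constant $\sqrt{6H/\tau}$. Let $X$, $X'$ and $\mu_t$ be given by~(F4), with
$t = \sqrt\tau/(300H)$. Then
\[
\KL(\mu_t\|\mu) = \KL(\mu_t\|\pi) - \E_{\mu_t}\log\frac{d\mu}{d\pi}
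\leq \E_\mu \log\tilde\varphi - \E_{\mu_t}\log\tilde\varphi
\leq t\sqrt{6H}\sqrt{6H/\tau} = \frac{1}{50}.
\]
By Pinsker's inequality, $\mu_t$ and $\mu$ differ by at most $1/10$ on every event. Since
$s_k((1-t)X + tX') \geq t s_k(X')$, (F2) gives $\mu_t(s_k \geq t\bar s_k) \geq 1/e$.
Therefore $\mu(s_k \geq t\bar s_k) \geq 1/4$ and $\E_\mu s_k \geq t\bar s_k/4 >
13\tau\bar s_k$, which contradicts~(\ref{smallslack}).

\emph{Conclusion.} Let $\chi(w) = \Pp(x_1 \in \C \mid w)$, so that
$d\omega = \chi\, d\gamma/\gamma(\C)$ and $\omega(\chi < \gamma(\C)/4) \leq 1/4$.
By~(\ref{claim}), the set of all $w \notin \bigcup_k B_k$ with $\chi(w) \geq \gamma(\C)/4$
has $\omega$-measure at least $1/2$ and, hence, $\gamma$-measure at least $\gamma(\C)/2$.
Fix such a $w$. All the $x_i$ belong to $\C$ with probability at least $(\gamma(\C)/4)^N$.
Given this event, they are independent with law $\pi_w$ and, by~(F2), each of them satisfies
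$s_k(x_i) \geq 12\tau\bar s_k$ with probability at least $1/e$. By Hoeffding's inequality,
with probability at least $1 - Le^{-4H} \geq 1/2$, for every $k$ this holds for at least
$N/6$ indices $i$. Summing up, with probability $e^{-O(H^2)}$, the average $\bar x$ of the
$x_i$ satisfies $s_k(\bar x) \geq 2\tau\bar s_k$ for all $k$.

The law of $\bar x$ is $N(0,\beta^2 I)$ with $1 - \tau \leq \beta^2 \leq 1$, so
$0 \leq 1/\beta - 1 \leq \tau$. The point $x^* = \bar z + (\bar x - \bar z)/\beta$ is
Gaussian with covariance $I$, and its mean has norm at most $\tau\sqrt{2H} \leq 1$. On the
event above, $s_k(x^*) = s_k(\bar x)/\beta - (1/\beta - 1)\bar s_k \geq \tau\bar s_k$ for
all $k$. The second part of~(F1) completes the proof.
\end{proof}

\begin{prop} \label{sparse}
There is an integer $n_0 = O(H^9)$ with the following property. Let $\hpsi$ be the maximum
of $L \leq e^{2H}$ affine functions with slopes $a_1, \ldots, a_L$, let $\ell$ be affine with
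slope $\alpha$, and let $G(s) = \gamma(\ell - \hpsi \geq s)$. Assume that, for some
$s \in \R$ and $t > 0$,
\begin{equation} \label{hazard}
G(s) \geq e^{-H} \quad \mbox{and} \quad G(s+u) \leq e^{-tu}G(s)
\mbox{ for all small } u > 0.
\end{equation}
Let $\bar z$ be the centroid of $\C = \{\ell - \hpsi \geq s\}$. Then there is a set $J$ of at
most $n_0$ indices such that, for every subspace $U$,
\[
\dist(\alpha, U + \spn\{a_k \mid k \in J\}) \leq (\dist(\bar z,U) + 1)/t.
\]
\end{prop}

\begin{proof}
We may assume that $\alpha \neq a_k$ for all $k$. Let $\hat\ell_k$ be the pieces of $\hpsi$
and $s_k = \ell - \hat\ell_k - s$, so that Lemma~\ref{shrink} applies to $\C$. The function
\[
\Phi(u_1, \ldots, u_L) = \log\gamma(\{z \mid s_k(z) \geq u_k \mbox{ for all } k\})
\]
is non-increasing, finite near the origin and, by~(F2), concave. By~(\ref{hazard}), its
derivative at the origin along $(1,\ldots,1)$ is at most $-t$. Hence it has a supergradient
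$-\lambda$ at the origin with $\lambda \geq 0$ and $\sum_k \lambda_k \geq t$.

Let $D$ be the matrix with columns $\nabla s_k = \alpha - a_k$. The function
$\theta \mapsto \Phi(D^T\theta) = \log\gamma(\C + \theta)$ is differentiable, with gradient
$-\bar z$ at the origin. Therefore $D\lambda = \bar z$. The supergradient inequality at
$u_k = \tau\bar s_k$ and Lemma~\ref{shrink} give
\[
T := \sum_k \lambda_k \bar s_k \leq O(H^2)/\tau = O(H^4).
\]

Let $V$ be spanned by the eigenvectors of the covariance of $\gamma(\cdot\mid\C)$ with
eigenvalues smaller than $1/4$, and let $P$ be the projection onto $V^\perp$. By~(F1),
$\dim V \leq 4H$. By~(F2), the variance of $s_k$ on $\C$ is at most $\bar s_k^2$, so
$\|P\nabla s_k\| \leq 2\bar s_k$. Draw $k$ with probability $\lambda_k\bar s_k/T$ and form
the vector of $\R^L$ whose only non-null entry is $T/\bar s_k$, in position $k$. Its mean is
$\lambda$ and its image under $PD$ has norm at most $2T$. Thus the average $\tilde\lambda$ of
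$\lceil 4T^2 \rceil$ independent copies satisfies $\E\|PD(\tilde\lambda - \lambda)\| \leq 1$.

By Carath\'eodory's theorem, the mean of the random vector
\[
\Big( (I-P)D\tilde\lambda, \; \sum_k \tilde\lambda_k, \; \|PD(\tilde\lambda-\lambda)\| \Big)
\in V \times \R^2
\]
is a convex combination of at most $4H + 3$ of its values. Let $\lambda'$ be the same
combination of the corresponding values of $\tilde\lambda$. Its support $J$ has $O(H^9)$
elements, $\sum_k\lambda'_k = \sum_k\lambda_k \geq t$, and
\[
\Big\| \sum_{k \in J} \lambda'_k(\alpha - a_k) - \bar z \Big\| = \|PD(\lambda'-\lambda)\| \leq 1.
\]
Dividing by $\sum_k\lambda'_k$ gives the result.
\end{proof}

\section{Subspace search procedure} \label{search}

In this section we show how to find a subspace of small dimension that almost contains the
centroid of an unknown convex set. The data are the observations in an event of which this
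set is a fraction of order $1/M$.

\begin{lem} \label{contract}
Let $A \neq 0$ be a symmetric tensor of order $q \geq 2$. Let $\|v\| = 1$ and
$\kappa \in (0,1]$ satisfy $A(v,\ldots,v) \geq \kappa^q\|A\|$. If $g_1, \ldots, g_{q-1}$ are
independent standard Gaussian vectors and $w = A(g_1,\ldots,g_{q-1},\cdot)$, then
$|v^Tw| > \kappa\|w\|/2$ with probability at least $e^{-40q/\kappa^2}$.
\end{lem}

\begin{proof}
Let $\beta = 2/\kappa^2$. Let $\Pp_j$ be the law under which $g_1, \ldots, g_q$ are
independent centered Gaussian vectors, the first $j$ with covariance $I + \beta vv^T$ and the
others with covariance $I$. Let $Z_j = \E_j A(g_1,\ldots,g_q)^2$. Then $Z_0 = \|A\|^2$ and
$Z_q \geq \beta^q A(v,\ldots,v)^2 \geq 2^qZ_0$, so $Z_{j+1} \geq 2Z_j$ for some $j < q$. By
symmetry, $Z_j = \E_j\|w\|^2$ and $Z_{j+1} = Z_j + \beta\,\E_j(v^Tw)^2$. Hence
$\E_j(v^Tw)^2 \geq \kappa^2\E_j\|w\|^2/2$. It follows that the event $\mathcal{E}$ of the
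statement carries at least one half of $\E_j(v^Tw)^2$. By the Cauchy--Schwarz inequality
and~(F3), $\Pp_j(\mathcal{E}) \geq 9^{-q}/4$.

Let $X = \sum_{i \leq j}(v^Tg_i)^2$. We have $d\Pp_j/d\Pp_0 \leq e^{X/2}$ and, by
Chernoff's bound, $\Pp_j(X > 20q(1+\beta)) \leq 2^{q/2}e^{-5q} \leq 9^{-q}/8$. Therefore
$\Pp_0(\mathcal{E}) \geq 9^{-q}e^{-10q(1+\beta)}/8 \geq e^{-40q/\kappa^2}$.
\end{proof}

From now on, $q$ is the smallest even integer such that $8^{q/2} \geq 32M$, and we assume
that $q \leq H$. Let $\mathrm{He}_q$ be the monic Hermite polynomial for $\gamma$, and let
$\mathcal{H}(z)$ be the symmetric tensor defined by
$\mathcal{H}(z)(v,\ldots,v) = \mathrm{He}_q(v^Tz)/\sqrt{q!}$ for $\|v\| = 1$. Recall that
$\E\langle\mathcal{H}(z),B\rangle^2 = \|B\|^2$ for symmetric $B$, so
$\E\|\mathcal{H}(z)\|^2 \leq d^q$.

\bigskip
\noindent
{\bf Algorithm \ref{search}.1 (Subspace search)}
Let a symmetric tensor $\hat A$ of order $q$ be given. Set $U \leftarrow \{0\}$, perform
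Steps~1 and~2 $\lceil 32H\log(2H) \rceil$ times, and return $U$.

\noindent
{\bf Step 1.} Let $P$ be the projection onto $U^\perp$. Draw independent standard Gaussian
vectors $g_1, \ldots, g_{q-1}$ and compute $w = P\hat A(Pg_1,\ldots,Pg_{q-1},\cdot)$.

\noindent
{\bf Step 2.} Set $U \leftarrow U + \spn\{w\}$.

\begin{lem} \label{subspace}
Let $\C$ be a convex set with centroid $\bar z$ and $\gamma(\C) \geq e^{-H}$. Let
$z \sim \gamma$ and let $\mathcal{T}$ be an event such that
\[
\Pp(\mathcal{T}) \leq 4M\gamma(\C) \quad \mbox{and} \quad
\Pp(\{z \in \C\} \setminus \mathcal{T}) \leq \gamma(\C)/10.
\]
Let $A = \E[1_{\mathcal{T}}\mathcal{H}(z)]$ and $\|\hat A - A\| \leq e^{-5H}$. Then, with
probability at least $e^{-\poly(H)}$, Algorithm~\ref{search}.1 returns $U$ such that
$\dist(\bar z,U) \leq 6\sqrt q$.
\end{lem}

\begin{proof}
We have $\Pp(\mathcal{T}) \geq e^{-2H}$. Applying H\"older's inequality and~(F3), with
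$t = 2H$, to $\|A\|^2 = \E[1_{\mathcal{T}}\langle\mathcal{H}(z),A\rangle]$, we obtain
$\|A\| \leq e(2H)^{q/2}\Pp(\mathcal{T})$. Hence $\|\hat A\| \leq (8H)^{q/2}\Pp(\mathcal{T})$.

Suppose that $\dist(\bar z,U) > 6\sqrt q$ at Step~1, and let $v = P\bar z/\|P\bar z\|$.
By~(F2),
\[
\Pp(\mathcal{T} \cap \{v^Tz \geq 6\sqrt q\}) \geq (1/e - 1/10)\gamma(\C)
\geq \Pp(\mathcal{T})/(16M).
\]
The polynomial $\mathrm{He}_q(x)$ is a product of $q/2$ factors $x^2 - x_i^2$ with
$x_i^2 \leq 4q$. So it is at least $-(4q)^{q/2}$ everywhere and at least $(32q)^{q/2}$ for
$x \geq 6\sqrt q$. By the choice of $q$,
$A(v,\ldots,v) \geq (4q)^{q/2}\Pp(\mathcal{T})/\sqrt{q!} \geq 2\Pp(\mathcal{T})$, and thus
$\hat A(v,\ldots,v) \geq \Pp(\mathcal{T})$. Lemma~\ref{contract} applies to the restriction
of $\hat A$ to $U^\perp$, with $\kappa^2 = 1/(8H)$. Consequently, with conditional
probability at least $e^{-320qH}$, Step~2 multiplies $\dist(\bar z,U)^2$ by a factor at most
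$1 - 1/(32H)$. Since $\|\bar z\|^2 \leq 2H$ by~(F1), the prescribed number of such steps is
enough.
\end{proof}

\section{The Multiscale Method} \label{algo}

In this section we define a method that approximates $\psi = \max_\nu\ell_\nu$ from
independent copies of a pair $(z,Y)$, with $z \sim \gamma$. For a sufficiently large
universal constant $C_0$, let
\begin{equation} \label{param}
S = \lceil \log_2 R \rceil, \qquad h \geq C_0 S\log(2dM/\delta), \qquad H = (S+1)h.
\end{equation}
We assume that, for a known $\Gamma > 0$ and all $\nu$,
\begin{equation} \label{noise}
\|\alpha_\nu\| \leq R\Gamma, \qquad |b_\nu| \leq R\Gamma, \qquad
\Pp(|Y - \psi(z)| > \Gamma) \leq e^{-5H}.
\end{equation}
Dividing $Y$ and $\psi$ by $\Gamma$, we take $\Gamma = 1$. Define $r_i = 12H2^{S-i}$ for
$i = 0, \ldots, S$, and replace $Y$ with its projection onto $[-r_0/2,r_0/2]$. Since
$r_0/2 \geq 6HR$, the Gaussian tail bound shows that the new $Y$ satisfies
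\begin{equation} \label{bad}
\Pp(|Y - \psi(z)| > 1) \leq 2e^{-5H}.
\end{equation}

\noindent
{\bf Algorithm \ref{algo}.1 (Multiscale Method)}

\noindent
Set $\hpsi \equiv -r_0/2$. For $i = 0, \ldots, S-1$ (the \emph{stages}), set $r = r_i$ and
perform $N_{tr}$ \emph{trials}, each one formed by the following steps.

\medskip
\noindent
{\bf Step 1 (Selection).} Draw $s'$ uniformly in $[0,r]$ and let
$\mathcal{T} = \{Y - \hpsi(z) \geq s'\}$. Compute an estimate $\hat A$ of
$\E[1_{\mathcal{T}}\mathcal{H}(z)]$.

\medskip
\noindent
{\bf Step 2 (Subspace).} Compute $U$ by Algorithm~\ref{search}.1. Draw $n_0$ pieces of
$\hpsi$ uniformly and independently, and let $U'$ be spanned by $U$ and their slopes.

\medskip
\noindent
{\bf Step 3 (Candidate).} Draw $a$ uniformly in $\{a \in U' \mid \|a\| \leq r_0\}$ and $b$
uniformly in $[-r_0,r_0]$. Define $\ell(z) = a^Tz + b$.

\medskip
\noindent
{\bf Step 4 (Acceptance).} Estimate $\Pp(\ell > Y + 1)$ and $\Pp(\ell \geq \hpsi + r/8)$. If
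the first estimate is at most $e^{-4H}$ and the second one is at least $e^{-H}/2$, set
$\hpsi \leftarrow \max\{\hpsi,\ell\}$.

\begin{rem} \label{remalgo}
\begin{enumerate}
\item We take $N_{tr} = \lceil e^{4H}/p_0 \rceil$, where $p_0 = e^{-\poly(H)}$ is given by
  Lemma~\ref{progress}.
\item Each estimate is a mean over $\lceil 6SN_{tr}d^qe^{10H}/\delta \rceil$ new
  observations. By Chebyshev's inequality, all the estimates have errors at most $e^{-5H}$
  with probability at least $1 - \delta/2$. In Section~\ref{conv} we analyze the run in which
  every estimate with a larger error is replaced with the exact value. It coincides with the
  actual run with probability at least $1 - \delta/2$.
\item The method uses $e^{\poly(H)}$ observations and operations.
\end{enumerate}
\end{rem}

\section{Convergence} \label{conv}

In this section we prove that each stage halves the error of $\hpsi$, at the price of a
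factor $e^h$ in the probability of the exceptional set. Let
$G_\nu(s) = \gamma(\ell_\nu - \hpsi \geq s)$ for the current $\hpsi$, and consider the
properties
\[
(\mathrm{P}_i) \qquad G_\nu(r_i) \leq e^{-(H - ih)}, \quad \nu = 1, \ldots, M.
\]
The Gaussian tail bound gives $(\mathrm{P}_0)$ at the start. Since $\hpsi$ never decreases,
each property remains true once it holds.

\begin{lem} \label{pieces}
At all times, $\hpsi$ has at most $e^{2H}$ pieces and $\gamma(\hpsi > \psi + 2) \leq e^{-H}$.
\end{lem}

\begin{proof}
An accepted candidate satisfies $\Pp(\ell > Y+1) \leq 2e^{-4H}$ and
$\Pp(\hpsi + r/8 \leq \ell \leq Y+1) \geq e^{-H}/4$. Thus it increases
$\E\min\{\hpsi,Y+1\}$ by at least $r_Se^{-H}/32$. This expectation stays in
$[-r_0/2, r_0/2+1]$, so the number of pieces is $O(2^Se^H) \leq e^{2H}$. Hence
$\Pp(\hpsi > Y+1) \leq 2e^{-2H}$, and~(\ref{bad}) gives the second assertion.
\end{proof}

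\begin{lem} \label{progress}
Suppose that, at the start of a trial of stage $i$, $(\mathrm{P}_i)$ holds and
$(\mathrm{P}_{i+1})$ does not. Then the candidate is accepted with conditional probability
at least $p_0 = e^{-\poly(H)}$.
\end{lem}

\begin{proof}
\emph{Choice of a term and a level.} Let $\varphi$ be the continuous function that vanishes
on $(-\infty,r/4]$, is affine on $[r/4,r/2]$ and on $[r/2,r]$, and satisfies
$\varphi(r/2) = H - (i+1)h$ and $\varphi(r) = H - ih$. Its slopes on $[r/4,r]$ lie between
$2h/r$ and $4H/r \leq 1/6$. Let $(\nu,s)$ maximize the upper semicontinuous function
$e^{\varphi(s)}G_\nu(s)$ subject to $s \leq r$. The maximum exceeds one because
$(\mathrm{P}_{i+1})$ fails. Hence $s > r/4$ and, by $(\mathrm{P}_i)$, $s < r$. It follows
that $G_\nu$ satisfies~(\ref{hazard}) with $t = 2h/r$, and that
\begin{equation} \label{heavy}
G_\mu(s-3) \leq 2G_\nu(s), \quad \mu = 1, \ldots, M.
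\end{equation}
Let $\bar z$ be the centroid of the polyhedron $\C = \{\ell_\nu - \hpsi \geq s\}$.

\emph{Steps 1 and 2.} With probability $1/r$ we have $s - 2 \leq s' \leq s - 1$. In this
case, outside the event in~(\ref{bad}), $z \in \C$ implies $\mathcal{T}$, and $\mathcal{T}$
implies $\psi - \hpsi \geq s - 3$. By~(\ref{heavy}), the hypotheses of Lemma~\ref{subspace}
hold, so $\dist(\bar z,U) \leq 6\sqrt q$ with probability $e^{-\poly(H)}$. By
Lemma~\ref{pieces}, the pieces drawn at Step~2 include the set $J$ of
Proposition~\ref{sparse} with probability at least $e^{-2Hn_0}$. Then
\[
\dist(\alpha_\nu,U') \leq \frac{(6\sqrt q + 1)\, r}{2h} \leq \frac{r}{400\sqrt H},
\]
where the last inequality follows from~(\ref{param}), since $h^2/H = h/(S+1)$ and
$q = O(\log 2M)$.

\emph{Steps 3 and 4.} We have $\dim U' = \poly(H)$ and $r_0/r \leq 2^S$. So, with
probability $e^{-\poly(H)}$,
\[
\|a - \alpha_\nu\| \leq r/(200\sqrt H) \quad \mbox{and} \quad |b - b_\nu + r/16| \leq r/64.
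\]
For such a candidate, $r/32 \leq \ell_\nu - \ell \leq 3r/32$ outside a set of measure
$2e^{-4.8H}$. Outside this set, $\ell \leq \psi$ everywhere and $\ell \geq \hpsi + r/8$ on
$\C$. By~(\ref{bad}) and $\gamma(\C) \geq e^{-H}$, both tests of Step~4 are passed. The
product of the probabilities above is $e^{-\poly(H)}$.
\end{proof}

\begin{teo} \label{teomax}
Assume that $z \sim \gamma$ and that~(\ref{param}) and~(\ref{noise}) hold. Using
$e^{\poly(H)}$ observations and operations, Algorithm~\ref{algo}.1 computes, with probability
at least $1 - \delta$, a maximum $\hpsi$ of at most $e^{2H}$ affine functions such that
\[
\gamma(\hpsi > \psi + 2\Gamma) \leq e^{-H} \quad \mbox{and} \quad
\gamma(\ell_\nu \geq \hpsi + 12H\Gamma) \leq e^{-h}, \quad \nu = 1, \ldots, M.
\]
\end{teo}

\begin{proof}
Suppose that $(\mathrm{P}_i)$ holds at the start of stage $i$. By Lemmas~\ref{pieces}
and~\ref{progress}, the expected number of trials of this stage that start with
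$(\mathrm{P}_{i+1})$ false is at most $e^{2H}/p_0$. By Markov's inequality,
$(\mathrm{P}_{i+1})$ is false at the end of the stage with probability at most $e^{-2H}$.
Thus $(\mathrm{P}_S)$ holds at the end with probability at least
$1 - Se^{-2H} \geq 1 - \delta/2$. Lemma~\ref{pieces} and Remark~\ref{remalgo} complete the
proof.
\end{proof}

\begin{cor} \label{cormax}
Let $\psi$ be a maximum of $M$ affine functions with $\|\alpha_\nu\|, |b_\nu| \leq R$. From
exact observations $(z,\psi(z))$ with $z \sim \gamma$, one can compute, with probability at
least $1 - \delta$ and in time $\exp(\polylog(dMR/(\varepsilon\delta)))$, a max-affine
function $\hpsi$ such that $\gamma(|\hpsi - \psi| > \varepsilon) \leq \varepsilon$.
\end{cor}

\begin{proof}
Let $\Lambda = \log(dMR/(\varepsilon\delta))$ and $\Gamma = e^{-C_1\Lambda}$. Apply
Theorem~\ref{teomax} with $R/\Gamma$ in place of $R$ and $h = 2C_0S\Lambda$. Then
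$H = O(C_1^2\Lambda^3)$. For a large constant $C_1$, we have $12H\Gamma \leq \varepsilon$ and
$e^{-H} + Me^{-h} \leq \varepsilon$.
\end{proof}

\section{Application to separable regression} \label{sepreg}

In this section we apply the Multiscale Method to $Y = \log|y|$. This locates the exponent
vectors up to a polylogarithmic distance, after which the fitting of~(\ref{model}) becomes a
convex problem.

\subsection{Computing a predictor}

Let $\Lambda = \log(dMRK/(\varepsilon\delta))$, $h = C_1\Lambda^2$ for a large constant
$C_1$, $H = (S+1)h$ and $\Gamma = 6H$. We say that the term $\nu$ is \emph{relevant} if
$\gamma(\ell_\nu \geq \psi - h) \geq e^{-h/2}$. This notion does not depend on the $u_\nu$.

\begin{lem} \label{dictionary}
From a function $\hpsi$ with the properties of Theorem~\ref{teomax}, one can compute in time
$e^{\poly(H)}$ a set $\mathcal{A}$ of at most $e^{\poly(H)}$ vectors such that
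$\dist(\alpha_\nu,\mathcal{A}) \leq \rho = \poly(H)$ for every relevant $\nu$.
\end{lem}

\begin{proof}
Let $r = 12H\Gamma \geq h + 2\Gamma$. For a relevant term,
$G_\nu(-r) \geq e^{-h/2} - e^{-H}$ and $G_\nu(r) \leq e^{-h}$. Let $s$ maximize
$e^{s/r}G_\nu(s)$ on $[-r,r]$. The maximum is at least $e^{-h/2-2} > e^{1-h}$. Hence $s < r$
and~(\ref{hazard}) holds with $t = 1/r$. By~(F1) and Proposition~\ref{sparse} with
$U = \{0\}$, $\alpha_\nu$ is within distance $(\sqrt{2H}+1)r$ of the span of at most $n_0$
slopes of $\hpsi$. For each such span, include in $\mathcal{A}$ a grid that approximates its
ball of radius $R$ within distance one.
\end{proof}

\begin{teo} \label{teomain}
Under Assumptions~\ref{acoef} and~\ref{adata}, there is a randomized algorithm that uses
$\exp(\polylog(dMRK/(\varepsilon\delta)))$ observations and operations and returns a
function $F(z) = \sum_{a \in \mathcal{A}} e^{a^Tz}P_a(z)$, where the $P_a$ are polynomials,
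such that
\[
\gamma(|F - f| > 5\varepsilon|f|) \leq \varepsilon
\]
with probability at least $1 - \delta$. The probability refers to the coefficients, the
observations and the random choices of the algorithm.
\end{teo}

\begin{proof}
It is enough to obtain a probability $1 - O(\delta)$. We have
$|Y - \psi(z) + \log W(z)| \leq \log 2$. By Lemma~\ref{cancel} and Markov's inequality, with
probability at least $1 - \delta$ the coefficients satisfy
$\gamma(W > Ke^{5H}/\delta) \leq e^{-5H}$, and then~(\ref{noise}) holds. So
Theorem~\ref{teomax} and Lemma~\ref{dictionary} provide $\mathcal{A}$.

\emph{The convex problem.} Let $\mathcal{F}$ be the linear space of the functions
$\sum_{a \in \mathcal{A}}e^{a^Tz}P_a(z)$ with $\deg P_a \leq D$, where $D$ is chosen below.
Its dimension is bounded by a deterministic number $n_1 = e^{\poly(H)}(d+1)^D$. Take
$n = \lceil C_2(n_1 + \log(1/\delta))/\varepsilon^2 \rceil$ new observations $(z^i,y^i)$,
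where $C_2$ is a large constant, and let $F$ minimize
\[
\mathcal{L}(F) = \frac1n \sum_{i=1}^n
\max\left\{ \left| \frac{F(z^i)}{y^i} - 1 \right| - 2\varepsilon, \, 0 \right\}
\]
on $\mathcal{F}$, with accuracy $\varepsilon^2/4$. The vector $(F(z^i)/y^i)_{i}$ ranges over
a known subspace of $\R^n$ and has norm at most $3n$ at the minimizers. Hence the projected
subgradient method solves this problem in $\poly(n/\varepsilon)$ operations.

\emph{A function with small loss.} For each relevant $\nu$, choose $a_\nu \in \mathcal{A}$
with $\|\alpha_\nu - a_\nu\| \leq \rho$. With probability at least $1 - \delta$,
\[
|(\alpha_\nu - a_\nu)^Tz^i| \leq X := \rho\sqrt{2\log(2Mn/\delta)}
\quad \mbox{for all } i \mbox{ and all relevant } \nu.
\]
Since $\log n \leq \poly(H) + DH$, we can fix $D = \poly(H)$ such that
$D \geq \max\{8X,h\}$. The Taylor polynomial $T_D$ of the exponential then satisfies
$|T_D(x) - e^x| \leq e^{x - D/2}$ for $|x| \leq X$. Define $F^* \in \mathcal{F}$ and $\Delta$
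by
\[
F^*(z) = \sum_{\nu \text{ relevant}} c_\nu e^{a_\nu^Tz}\,T_D((\alpha_\nu - a_\nu)^Tz),
\qquad
\Delta = Me^{-h/2} + \sum_{\nu \text{ not relevant}} e^{\ell_\nu - \psi}.
\]
Then $|F^* - f| \leq e^\psi\Delta$ at all the $z^i$. Moreover,
$|f(z^i)/y^i - 1| \leq 2\varepsilon$, so
\[
\mathcal{L}(F^*) \leq \frac2n \sum_{i=1}^n \Delta(z^i)W(z^i).
\]
The function $\Delta$ is deterministic and $\E\Delta(z) \leq 3Me^{-h/2}$. The $z^i$ are
independent of the coefficients. By Lemma~\ref{cancel}, with probability at least
$1 - \delta$ all the $W(z^i)$ are at most $\bar W = Kn/\delta$, and
$\E[\min\{W(z^i),\bar W\} \mid z^i] \leq 1 + K\log\bar W$. By Markov's inequality, with
probability $1 - O(\delta)$,
\[
\mathcal{L}(F^*) \leq 6Me^{-h/2}(1 + K\log\bar W)/\delta \leq \varepsilon^2/4,
\]
because $\log\bar W = \poly(H)$ and $h = C_1\Lambda^2$.

\emph{Generalization.} Now $\mathcal{L}(F) \leq \varepsilon^2/2$, so
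$|F(z^i) - y^i| > 3\varepsilon|y^i|$ for at most $\varepsilon n/2$ indices. The sets
$\{(z,y) \mid |F(z) - y| > 3\varepsilon|y|\}$, $F \in \mathcal{F}$, are unions of two sets
defined by affine inequalities in $F$, and form a class of VC dimension $O(n_1)$. By the
uniform law of large numbers for VC classes (see \cite{ver}) and the choice of $n$, with
probability at least $1 - \delta$ all their empirical frequencies are within $\varepsilon/2$
of their probabilities. Hence $|F(z) - y| \leq 3\varepsilon|y|$ with probability at least
$1 - \varepsilon$, and this inequality implies $|F(z) - f(z)| \leq 5\varepsilon|f(z)|$. The
total cost is $e^{\poly(H)}$, with $H = O(\Lambda^3)$.
\end{proof}

\subsection{Recovering the exponents}

The exponents cannot be recovered stably when two terms almost coincide or when a term is
almost everywhere negligible. The next result excludes these cases by means of two
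conditions.

\begin{cor} \label{correc}
Let Assumptions~\ref{acoef} and~\ref{adata} hold with $y = f(z)$. Suppose that, for a known
integer $k \geq 1$ and a known $\sigma \in (0,1)$,
(i) the vectors $(1,\alpha_\nu)^{\otimes k}$ are linearly independent and form a matrix whose
smallest singular value is at least $\sigma$, and
(ii) $\gamma(e^{\ell_\nu} \geq \sigma e^\psi) \geq \sigma$ for all $\nu$.
Then, with probability at least $1 - \delta$, the vectors $\alpha_1, \ldots, \alpha_M$ can be
computed with error at most $\varepsilon$, up to a permutation, in time
$\exp(\poly(k,\Lambda'))$, where $\Lambda' = \log(dMRK/(\sigma\varepsilon\delta))$.
\end{cor}

\begin{proof}
We use the stability of Jennrich's algorithm \cite{bcmv}. Consider a tensor
$\sum_\nu \omega_\nu\, x_\nu \otimes x_\nu \otimes v_\nu$ with linearly independent $x_\nu$.
Let $B \geq 2$ bound its dimensions, the numbers $|\omega_\nu|^{\pm1}$, $\|x_\nu\|$ and
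$\|v_\nu\|$, and the reciprocals of the smallest singular values of $[x_1 \cdots x_M]$ and of
all the matrices $[v_\nu \; v_\mu]$, $\nu \neq \mu$. Given the tensor with error
$(\varepsilon'\delta/B)^{C}$, for a large universal $C$, the algorithm finds its $M$ summands
with error $\varepsilon'$, with probability at least $1 - \delta$, in time
$\poly(B/(\varepsilon'\delta))$.

Take $n = \lceil \sigma^{-1}\log(M/\delta) \rceil$ new observations and independent standard
Gaussian numbers $g_i$. Define $w_{\nu i} = c_\nu e^{\alpha_\nu^Tz^i}/|y^i|$ and
$\omega_\nu = \sum_i g_iw_{\nu i}$. With probability $1 - O(\delta)$, we have
$|u_\nu| \geq \delta/(KM)$ for all $\nu$ and, by Lemma~\ref{cancel} and~(ii),
\[
\sigma\delta/(KM^2) \leq \max_i|w_{\nu i}| \leq \max_i W(z^i) \leq Kn/\delta .
\]
Hence, with probability $1 - O(\delta)$, all the $|\omega_\nu|^{\pm1}$ and $\sum_i|g_i|$ are
at most $e^{O(\Lambda')}$. By~(i), $\|\alpha_\nu - \alpha_\mu\| \geq \sigma/(k(1+R)^k)$ for
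$\nu \neq \mu$. Thus the result quoted applies to
$\sum_\nu\omega_\nu(1,\alpha_\nu)^{\otimes(2k+1)}$ with $B = e^{O(k\Lambda')}$. The entries
of $\alpha_\nu$ are ratios of entries of the $\nu$-th summand. So it suffices to compute
this tensor with error $e^{-C_3k\Lambda'}$, for a large constant $C_3$.

Its entries are the numbers $\sum_i g_i\,\partial^\beta f(z^i)/|y^i|$ with
$|\beta| \leq 2k+1$. Let $F$ be given by Theorem~\ref{teomain} with accuracy
$\varepsilon_1$. Replace each derivative with the forward difference of $F$ with step
$\vartheta \leq 1/((2k+1)R)$. By~(F1), the probability that some evaluation point belongs to
the exceptional set of $F$ is at most $n(d+1)^{2k+1}\sqrt{e\varepsilon_1}$. Otherwise, the
error in $\partial^\beta f(z^i)/|y^i|$ is
\[
O\big( MW(z^i)\,[\,kR^{2k+2}\vartheta + \varepsilon_1(2/\vartheta)^{2k+1}] \big).
\]
We can therefore choose $\vartheta = e^{-O(k\Lambda')}$ and then
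$\varepsilon_1 = e^{-O(k^2\Lambda')}$.
\end{proof}

If the exponent vectors are affinely independent, (i) holds with $k = 1$ for some $\sigma$.
If the non-null exponents exceed $2\varepsilon$ in absolute value, thresholding the computed
vectors gives the true support of every term.

\subsection{Fewer observations than parameters}

The hard instances of \cite{bm} have fewer observations than the $M(d+1)$ parameters of the
unconstrained model. For posynomials, the next result reaches this regime when $d$ is large.

\begin{cor} \label{corsparse}
Let Assumptions~\ref{acoef}(a) and~\ref{adata} hold with $y = f(z)$, and let each
$\alpha_\nu$ have at most $p$ non-null entries, with $p$ known. Then the conclusion of
Theorem~\ref{teomain} can be obtained with $Q\log(2d)$ observations and $Qd\log(2d)$
operations, where $Q = \exp(\polylog(MpR/(\varepsilon\delta)))$.
\end{cor}

\begin{proof}
Let $g = \log f$. Integration by parts gives $\E[gz_j] = \E\partial_jg$ and
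$\E[g(z_j^2-1)] = \E\partial_j^2g$. Medians of means of
$\poly(MR/\vartheta)\log(2d/\delta)$ observations estimate all these numbers with error less
than $\vartheta \in (0,1)$, with probability at least $1 - \delta/3$. Let $J$ be the set of
indices for which one of the two estimates exceeds $\vartheta$ in absolute value. Variables
that do not appear in $f$ are not in $J$, so $J$ has at most $Mp$ elements.

The Hessian of $g$ is the covariance of a distribution on the $\alpha_\nu$. Hence
$0 \preceq \nabla^2g \preceq R^2I$ and $\|\nabla\partial_jg\|^2 \leq R^2\partial_j^2g$. The
Gaussian inequality $\E|u - \E u| \leq \sqrt{\pi/2}\,\E\|\nabla u\|$ (see \cite{pisier}),
applied to $u = \partial_jg$, gives $\E|\partial_jg| = O(R\sqrt\vartheta)$ for $j \notin J$.
By the same inequality in one variable, replacing the variables outside $J$ with independent
copies, one at a time, changes $g$ by $O(MpR\sqrt\vartheta)$ in $L^1$. By the inequalities of
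Markov and Chebyshev, these copies can be fixed so that the resulting posynomial $f^0(z_J)$
satisfies $\E|\log f - \log f^0| = O(MpR\sqrt\vartheta)$ and Assumption~\ref{acoef}(a) with
$3MR$ in place of $R$.

Run the algorithm of Theorem~\ref{teomain}, with parameters $\varepsilon/2$ and $\delta/3$,
on new pairs $(z_J,y)$. It uses $n = \exp(\polylog(MpR/(\varepsilon\delta)))$ of them. Choose
$\vartheta = 1/\poly(nMpR/(\varepsilon\delta))$ so that
$\Pp(|f - f^0| > \varepsilon f^0/2) \leq \varepsilon\delta/(3n)$. With probability at least
$1 - \delta/3$, these pairs coincide with observations of $f^0$ that satisfy
Assumption~\ref{adata} with $\varepsilon/2$. When the algorithm succeeds,
$|F - f| \leq 3\varepsilon f^0 \leq 5\varepsilon f$ outside a set of measure $\varepsilon$.
\end{proof}

\section{Conclusions} \label{concl}

For log-normal data and positive or random coefficients, the non-global stationary points of
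separable regression do not force an exponential search. A predictor with a prescribed
relative accuracy can be computed in quasi-polynomial time, whatever the exponents, and exact
observations give the exponents under the conditions of Corollary~\ref{correc}. The reason is
that the observations with large logarithmic residuals form, up to the noise, a union of $M$
polyhedra. The centroid of one of them, together with a few slopes already found, determines
a missing term to a higher accuracy.

We did not obtain a polynomial bound, and we do not know whether one exists. Three other
questions remain open. The first is the extension to the uniform variables used in \cite{bm},
since Lemma~\ref{shrink} uses the fact that averages of Gaussian vectors are Gaussian. The
second concerns fixed coefficients with arbitrary signs, for which Lemma~\ref{cancel} may
fail. The third is to return exactly $M$ terms without nondegeneracy conditions.

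\end{document}
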